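# On the Variance Exponents of Wide ReLU Graph Convolutional Networks on Low-Dimensional Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

The Virgo initialization of Li et al. (2023) chooses the weight variances of a graph convolutional network (GCN) so that the forward or the backward variance stays level across layers. It assumes that message propagation paths are perfectly correlated. We ask which variances are needed once this assumption is dropped. We answer for infinitely wide, bias-free ReLU GCNs on large periodic grids of dimension $d=1,2,3$, with a pooled linear readout and stationary features of nonnegative, finite-range covariance. After rescaling, the angles between nodes converge to a profile that depends only on $d$. Under Kaiming initialization, the backward variance then falls by a factor $L^{\beta_d+o(1)}$ over $L$ layers, where $\beta_d$ is an eigenvalue determined by that profile. The weight variances $\frac2m(1+\lambda\beta_d/l)$, $0\le\lambda\le1$, for width $m$ and layer $l$, attain the optimal trade-off between forward and backward stability up to factors $L^{o(1)}$. The main step is a uniqueness theorem for a heat equation with nonlocal absorption.

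## 1. Introduction

In a ReLU feedforward network of constant width $m$, the weight variance $2/m$ keeps both embeddings and gradients at a constant scale (He et al., 2015). Li et al. (2023) extend this principle to GCNs. They expand the network into message propagation paths, assume that any two paths have correlation close to one, and solve for the weight variances that equate successive layers. The result is Virgo. On a regular graph, its backward rule returns $2/m$ and predicts that the backward variance does not depend on the layer.

However, two paths pass through different ReLU gates. How often these gates disagree depends on the angles between the nodes that the paths visit. Aggregation and ReLU both shrink the angles, while the paths drift apart. On a grid of dimension at most three, all these effects have the same order at every depth, so none is a small correction to the others.

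This raises the question: **which weight variances solve the equations that Virgo sets out to solve?** Rough estimates give only unspecified power laws. They leave open whether an exponent exists, and whether it depends on the features or on the neighborhood used for aggregation.

We settle these points for infinitely wide, bias-free ReLU GCNs on grids of dimension $d\le3$, with the features and pooled readout of Section 2.1. Our contributions are as follows.

- We identify the scaling limit of the forward kernel and prove that it is unique and self-similar (Theorems 3.1 and 3.2). This gives the exact leading correction to the forward variance.
- We show that the backward variance has a decay exponent $\beta_d$, characterized as a principal eigenvalue (Theorem 3.3). It depends on neither the features nor the neighborhood.
- We determine, up to factors $L^{o(1)}$, the best possible trade-off between the two variances, and give initializations that attain it (Theorem 4.1).

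## 2. Preliminaries

Table 1 collects the main notation. Constants $c,C$, and those implicit in $\asymp$, may depend on the neighborhood and the features, but not on the layer or the depth.

*Table 1. Notation.*

| Symbol | Meaning |
|---|---|
| $d$, $\nu$ | Grid dimension $d\in\{1,2,3\}$, and $\nu=d/2$ |
| $m$, $L$ | Width and depth |
| $A$, $P$ | Aggregation operator, and $P=A^2$ |
| $\chi_l$ | Weight variance of layer $l$, in units of $2/m$ |
| $\mathrm{For}_l$, $\mathrm{Back}_l$ | Forward and backward variance |
| $\theta_l(x)$ | Angle between the pre-activations of two nodes at displacement $x$ |
| $k_d$, $\phi_*$, $\beta_d$ | Limiting amplitude, profile and exponent |

### 2.1 Graph Convolutional Networks on Grids

Fix a finite symmetric set $\mathcal S\not\ni0$ that generates $\mathbb Z^d$. The nodes are $(\mathbb Z/N\mathbb Z)^d$, and the neighbors of $i$ are $i+\mathcal S$. The GCN operator $A$ averages over a node and its neighbors. We take $N/L$ large enough that no kernel below wraps around, and regard kernels as functions on $\mathbb Z^d$. We use linear coordinates in which one step of $A$ has identity covariance.

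The network is
$$X^l=\mathrm{ReLU}(AX^{l-1}W^l),\qquad l=1,\dots,L,$$
where the matrices $W^l\in\mathbb R^{m\times m}$ have independent $\mathcal N(0,2\chi_l/m)$ entries.

We condition on the input features and assume that, as $m\to\infty$,
$$m^{-1}\langle X^0_i,X^0_j\rangle\to K_0(i-j)=b_0+R_0(i-j).$$
Here $K_0(0)=1$, $b_0\ge0$, and $R_0\ge0$ is nonzero and finitely supported. Examples are rescaled one-hot features, i.i.d. Gaussian embeddings, and local averages of these.

The loss is $\sum_i\langle X^L_i,\xi\rangle$, where $\xi$ is an independent standard Gaussian vector. This is sum pooling followed by a linear readout. Li et al. use node-level cross entropy, but their backward formula propagates the all-ones vector, which is the error signal of this loss.

As in He et al. (2015), variance means second moment per neuron:
$$\mathrm{For}_l=\lim_{m\to\infty}\frac1m\mathbb E\|X^l_i\|^2,\qquad \mathrm{Back}_l=\lim_{m\to\infty}\frac1m\mathbb E\Big\|\frac{\partial\,\mathrm{Loss}}{\partial X^l_i}\Big\|^2 .$$

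### 2.2 Initializations at Infinite Width

Kaiming initialization is $\chi_l=1$. Since $A\mathbf 1=\mathbf 1$, Virgo's backward rule also gives $\chi_l=1$. So does its forward rule, when all nodes have the same nonzero mean feature.

Let $f(\cos\theta)=(\sin\theta+(\pi-\theta)\cos\theta)/\pi$ be the arc-cosine kernel of Cho and Saul (2009). It satisfies $f'(\cos\theta)=1-\theta/\pi$. For $t\ge1$, define
$$Z_t=PK_{t-1},\qquad q_t=Z_t(0),\qquad K_t=q_tf(Z_t/q_t),\qquad \theta_t=\arccos(Z_t/q_t),$$
and put $q_0=1$. The following is the standard infinite-width description.

**Lemma 2.1.** *Let $S_j$ be the random walk with transition operator $P$, started at $0$. Then*
$$\mathrm{For}_l=\chi_1\cdots\chi_l\,q_l,\qquad \mathrm{Back}_l=\chi_{l+1}\cdots\chi_L\,\Gamma_{l,L},\qquad \Gamma_{l,L}=\mathbb E\prod_{t=l+1}^L\Big(1-\frac{\theta_t(S_{t-l})}{\pi}\Big).$$

To interpret $\Gamma_{l,L}$, draw two independent paths from one node at layer $l$ to the output, and fix one neuron per layer. Then $\Gamma_{l,L}$ is the probability that the second path is active, given that the first is. Perfect correlation of paths would make it equal to one.

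## 3. Forward and Backward Variance

We first split the forward kernel into two parts, and then state its scaling limit and the resulting variances. Proofs are in Appendix A.

### 3.1 The Kernel Decomposition

Write $Z_t=b_t+R_t$, where $b_t$ is constant and $R_t$ is finitely supported. Since $f$ is increasing, $R_t\ge0$. Since $Z_t$ is a covariance, $R_t\le R_t(0)$. Put
$$u_t=\frac{R_t(0)}{q_t},\qquad \phi_t=\frac{R_t}{R_t(0)},\qquad \omega(u)=1-f'(1-u)=\frac{\sqrt{2u}}{\pi}\,(1+O(u)).$$
The fundamental theorem of calculus turns the recursion into
$$b_{t+1}=b_t+q_t\int_0^{u_t}\omega,\qquad R_{t+1}=P\big[(1-v_t)R_t\big],\qquad v_t=\int_0^1\omega\big(u_t(1-r\phi_t)\big)\,dr. \tag{1}$$
Thus $R_t$ diffuses and is absorbed. For small $u_t$, the absorbed amount $v_tR_t$ is asymptotically proportional to $R_t(0)^{3/2}F(\phi_t)$, where
$$F(\phi)=1-(1-\phi)^{3/2}.$$

### 3.2 The Scaling Limit

The continuum form of (1) is
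$$\partial_tU=\Delta U-U(t,0)^{3/2}\,F\big(U/U(t,0)\big). \tag{2}$$
Substituting $U(t,x)=t^{-2}g(\log t,x/\sqrt t)$ gives
$$\partial_sg=\Delta g+\tfrac12y\cdot\nabla g+2g-k^3F(g/k^2),\qquad k(s)=\sqrt{g(s,0)}. \tag{3}$$
Call a continuous distributional solution of (3) on $\mathbb R\times\mathbb R^d$ *admissible* if, for some constant $B$ and all $s\in\mathbb R$,
$$0\le g(s,\cdot)\le k(s)^2,\qquad B^{-1}\le k(s)\le B,\qquad \int g(s,y)e^{|y|}\,dy\le B .$$

**Theorem 3.1.** *For each $d\in\{1,2,3\}$ there is exactly one admissible solution. It has the form $g=k_d^2\,\phi_*(|y|^2/4)$, where $\frac{4-d}3\le k_d<\frac{4-d}2$ and*
$$z\phi_*''+(\nu+z)\phi_*'+2\phi_*=k_dF(\phi_*),\qquad \phi_*(0)=1,\qquad 0<\phi_*(z)\le e^{-z}. \tag{4}$$

In particular, (4) determines both $k_d$ and $\phi_*$. Define
$$V(y)=\tfrac32k_d\sqrt{1-\phi_*(|y|^2/4)},\qquad \beta_d=\inf_{\psi\ne0}\frac{\int(|\nabla\psi|^2+V\psi^2)\,e^{-|y|^2/4}\,dy}{\int\psi^2\,e^{-|y|^2/4}\,dy}. \tag{5}$$

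**Theorem 3.2.** *In the setting of Section 2.1, $q_l$ decreases to a limit $q_\infty>0$. As $l\to\infty$,*
$$\sup_x\big|\,l\,\theta_l(x)-\pi V(x/\sqrt l)\,\big|\to0,\qquad \frac{q_l}{q_\infty}=1+\frac{9\pi^2k_d^2(2-k_d)+o(1)}{16\,l^2}.$$

Without aggregation, the angle between two inputs is asymptotic to $3\pi/l$ (Hayou et al., 2019). On a grid, the angle between two distant nodes is smaller by the factor $k_d/2$, even when their receptive fields are disjoint.

**Theorem 3.3.** *In the setting of Section 2.1, for every $\epsilon>0$ there is $C_\epsilon$ such that, for all $0\le l\le L$,*
$$C_\epsilon^{-1}\Big(\frac{l+1}{L+1}\Big)^{\beta_d+\epsilon}\le\Gamma_{l,L}\le C_\epsilon\Big(\frac{l+1}{L+1}\Big)^{\beta_d-\epsilon}.$$
*Moreover, $\frac{d(4-d)}{2(d+2)}\le\beta_d<\frac{4-d}2$.*

Thus $\beta_1\in[\frac12,\frac32)$, $\beta_2\in[\frac12,1)$ and $\beta_3\in[\frac3{10},\frac12)$. Under Virgo's backward rule, $\mathrm{Back}_0/\mathrm{Back}_L=L^{-\beta_d+o(1)}$.

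## 4. Proposed Initialization

The *spread* of a positive sequence is its maximum divided by its minimum. Let $\mathcal I_{\rm for}$ and $\mathcal I_{\rm back}$ be the spreads of $\mathrm{For}_l$ and $\mathrm{Back}_l$ over $0\le l\le L$.

**Theorem 4.1.** *In the setting of Section 2.1, uniformly over all choices of weight variances,*
$$\mathcal I_{\rm for}\,\mathcal I_{\rm back}\ge L^{\beta_d-o(1)}.$$
*For each $\lambda\in[0,1]$, the choice*
$$\mathrm{var}(W^l_{ij})=\frac2m\Big(1+\frac{\lambda\beta_d}{l}\Big)$$
*gives $\mathcal I_{\rm for}=L^{\lambda\beta_d+o(1)}$ and $\mathcal I_{\rm back}=L^{(1-\lambda)\beta_d+o(1)}$.*

The endpoints $\lambda=0$ and $\lambda=1$ meet the aims of Virgo's forward and backward rules, up to factors $L^{o(1)}$. The midpoint minimizes the exponent of the larger spread, in the spirit of Xavier initialization (Glorot and Bengio, 2010). These rules need only the dimension of the grid.

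## 5. Related Work

**Graph neural networks.** The path expansion used by Li et al. (2023) goes back to Xu et al. (2018). Infinite-width GCNs are studied by Huang et al. (2021), Niu et al. (2023) and Epping et al. (2024). Their large-depth analyses concern a fixed finite graph. Keriven (2025) bounds the smoothing of backpropagated errors, for smooth activations and exponentially mixing aggregation. In our regime the graph is larger than the receptive field, so the spectral gap plays no role.

**Initialization methods.** The mean-field analysis of gradients follows Schoenholz et al. (2017). The closest rigorous result is that of DeZoort and Hanin (2023). They show at finite width that Kaiming initialization, normalized by the top eigenvalue of the aggregation operator, avoids exponential growth and decay. Theorem 3.3 identifies the polynomial decay that remains on grids at infinite width. Wang et al. (2025) prove that standard initializations of ReLU GCNs lose either forward signal or embedding variation, and they optimize layerwise variances numerically. Theorem 4.1 solves a forward–backward trade-off of this kind analytically.

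**Heat equations with absorption.** The local equation $\partial_tU=\Delta U-U^p$ has a self-similar "very singular" solution for $1<p<1+2/d$ (Brezis, Peletier and Terman, 1986). Our profile is an analogue for $p=3/2$, and the rescaling argument is classical in that theory. In (2), however, the absorption everywhere increases with $U(t,0)$, so the usual comparison between two solutions is unavailable. We instead use a quantitative sliding argument for the logarithmic derivative. For the reflection and sliding methods, see Berestycki and Nirenberg (1991).

## 6. Conclusion

For wide ReLU GCNs on grids of dimension at most three, with the features and readout considered here, one exponent governs the trade-off between forward and backward variance. It depends only on the dimension.

Two limitations remain. (i) The width tends to infinity before the depth, and we make no claim about trained accuracy. (ii) We characterize and bound $\beta_d$, but we have no closed form for it and have not removed the $o(1)$ from the exponent.

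## References

- Berestycki, H. and Nirenberg, L. On the method of moving planes and the sliding method. *Bol. Soc. Brasil. Mat.* 22, 1991.
- Brezis, H., Peletier, L. A., and Terman, D. A very singular solution of the heat equation with absorption. *Arch. Rational Mech. Anal.* 95, 1986.
- Cho, Y. and Saul, L. Kernel methods for deep learning. *NeurIPS*, 2009.
- DeZoort, G. and Hanin, B. Principles for initialization and architecture selection in graph neural networks with ReLU activations. arXiv:2306.11668, 2023.
- Epping, B., René, A., Helias, M., and Schaub, M. T. Graph neural networks do not always oversmooth. *NeurIPS*, 2024.
- Glorot, X. and Bengio, Y. Understanding the difficulty of training deep feedforward neural networks. *AISTATS*, 2010.
- Hayou, S., Doucet, A., and Rousseau, J. On the impact of the activation function on deep neural networks training. *ICML*, 2019.
- He, K., Zhang, X., Ren, S., and Sun, J. Delving deep into rectifiers. *ICCV*, 2015.
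- Huang, W. et al. Towards deepening graph neural networks: a GNTK-based optimization perspective. arXiv:2103.03113, 2021.
- Keriven, N. Backward oversmoothing: why is it hard to train deep graph neural networks? arXiv:2505.16736, 2025.
- Li, J., Song, Y., Song, X., and Wipf, D. On the initialization of graph neural networks. *ICML*, 2023.
- Niu, Z., Anitescu, M., and Chen, J. Graph neural network-inspired kernels for Gaussian processes in semi-supervised learning. arXiv:2302.05828, 2023.
- Payne, L. E., Pólya, G., and Weinberger, H. F. On the ratio of consecutive eigenvalues. *J. Math. and Phys.* 35, 1956.
- Schoenholz, S., Gilmer, J., Ganguli, S., and Sohl-Dickstein, J. Deep information propagation. *ICLR*, 2017.
- Wang, S., Chen, Y., Zhang, Y., Sun, R., and Ding, T. Exploring and improving initialization for deep graph neural networks: a signal propagation perspective. *TMLR*, 2025.
- Xu, K. et al. Representation learning on graphs with jumping knowledge networks. *ICML*, 2018.

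## Appendix A. Proofs

We use the local central limit theorem, Donsker's theorem, and standard interior estimates and maximum principles for parabolic equations.

### A.1 Proof of Lemma 2.1

Perturb one row of $X^l$ in a standard Gaussian direction. The resulting tangent satisfies
$$\dot X^t=\mathbf 1[AX^{t-1}W^t>0]\odot A\dot X^{t-1}W^t .$$
Both $\mathbb E\|\sum_j\dot X^L_j\|^2$ and $\mathbb E\|\partial\,\mathrm{Loss}/\partial X_i^l\|^2$ equal the expected squared Frobenius norm of the Jacobian of the pooled output.

Given the earlier layers, the columns of $(AX^{t-1}W^t,A\dot X^{t-1}W^t)$ are i.i.d. Gaussian. By induction and the law of large numbers, the normalized Gram matrices converge, and the cross Gram matrix of $X^t$ and $\dot X^t$ tends to zero. The gates are therefore asymptotically independent of the tangent pre-activations.

For standard Gaussians with correlation $\cos\theta$, the expected product of the ReLUs is $f(\cos\theta)/2$, and both are positive with probability $(1-\theta/\pi)/2$. Hence the Gram matrix of $X^t$ tends to $\chi_1\cdots\chi_tK_t$, and that of $\dot X^t$ evolves by $G\mapsto\chi_t(1-\theta_t/\pi)\odot AGA$. All moments are bounded in $m$, so expectations converge too. Summing the entries gives the formula, with $S$ the difference of two independent $A$-walks. ∎

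### A.2 Estimates on the Grid

**Lemma A.1.** *The sequence $q_t$ decreases to some $q_\infty>0$. Moreover,*
$$(s/t)^C\,P^{t-s}R_s\le R_t\le P^{t-s}R_s\qquad(1\le s\le t), \tag{6}$$
$$R_t(0)\asymp t^{-2},\qquad \sum_xR_t(x)e^{|x|/\sqrt t}\le Ct^{\nu-2},\qquad \phi_t(x)\le Ce^{-|x|/(2\sqrt t)}. \tag{7}$$

*Proof.* Since $K_t\le q_t$, we have $q_{t+1}\le q_t$. For $t\ge2$ we have $q_t\ge b_t\ge b_2\ge q_1f(0)>0$.

On $[0,1]$, $\omega(u)\asymp\sqrt u$ and $\omega\le\frac12$. So $v_t\le\frac12$, and $v_t\asymp\sqrt{u_t}$ uniformly in $x$. By (1),
$$1-u_{t+1}=\frac{b_{t+1}}{q_{t+1}}\ge\frac{b_{t+1}}{q_t}\ge1-u_t+cu_t^{3/2}.$$
Thus $u_{t+1}^{-1/2}\ge u_t^{-1/2}+c$ and $v_t\le C/t$. Iterating (1) gives (6).

Let $M_t=\sum_xR_t(x)$ and $E_t=M_t^{-1}\sum_xR_t(x)e^{|x|/\sqrt t}$. For $t\ge2$ and $s=\lfloor t/2\rfloor$, (6) gives
$$R_t/M_t\le C\,P^{t-s}(R_s/M_s). \tag{8}$$
Since $\mathbb Ee^{|S_{t-s}|/\sqrt t}\le C$, Jensen's inequality gives $E_t\le CE_s^{1/\sqrt2}$. Hence $E_t$ is bounded.

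At least half of the mass of $R_t$ therefore lies within distance $C\sqrt t$ of the origin, where $R_t$ is largest. So $R_t(0)\ge cM_tt^{-\nu}$. The reverse inequality follows from (8) and the local limit theorem. Consequently $v_t\asymp M_t^{1/2}t^{-d/4}$, and summing (1) over $x$ yields
$$M_{t+1}^{-1/2}-M_t^{-1/2}\asymp t^{-d/4}.$$
As $d<4$, we get $M_t\asymp t^{\nu-2}$. This proves the first two claims of (7).

For the third, split $P^{t-s}R_s(x)=\sum_{x'}P^{t-s}(x-x')R_s(x')$ at $|x'|=|x|/2$. On the outer part, use $P^{t-s}\le Ct^{-\nu}$ and the bound on $E_s$. On the inner part, use $R_s\le Ct^{-2}$ and the exponential moment of the walk. ∎

### A.3 A Stationary Profile

For $\Phi\ge0$, put $\sigma=\sqrt{1-e^{-\Phi}}$ and
$$h(\Phi)=e^{\Phi}F(e^{-\Phi})=1+\frac{\sigma^2}{1+\sigma},\qquad H(\Phi)=h'(\Phi)=\frac1{1+\sigma}-\frac\sigma2 .$$
The function $h$ increases from $1$ to $\frac32$, and $H$ decreases from $1$ to $0$. We need two bounds:
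$$h-1\le\tfrac12\min\{\sqrt\Phi,\,1-H\},\qquad \Phi|H'|\le\mu(H):=\min\Big\{\frac29,\frac{1-H}2\Big\}. \tag{9}$$
The first follows from $h-1\le\sigma/2$ and $1-H=\frac\sigma{1+\sigma}+\frac\sigma2\ge\sigma$. For the second, $\Phi\le2\sinh(\Phi/2)$ gives
$$\Phi|H'|\le\Big(\frac1{(1+\sigma)^2}+\frac12\Big)\frac{\sigma\sqrt{1-\sigma^2}}2 .$$
This is at most $(1-H)/2$. By AM–GM, $\sigma^2(1-\sigma)\le(1+\sigma)^3/27$, so it is also at most $\frac12(27^{-1/2}+\frac14)<\frac29$.

**Lemma A.2.** *Equation (4) has a solution $\phi_*=e^{-\Phi_*}$ with amplitude $k_*\in[\frac23(2-\nu),\,2-\nu)$. The function $\eta_*=\Phi_*'$ is nonincreasing, starts at $\eta_0=(2-k_*)/\nu$, and tends to $1$. The function $\kappa=(z\eta_*)'/\eta_*$ satisfies*
$$\kappa\ge1-\tfrac12k_*\big(1-H(\Phi_*)\big)>0,\qquad\text{and}\qquad\kappa\ge\tfrac34\ \text{ if }d=1. \tag{10}$$

*Proof.* **Existence.** Extend $F$ to a Lipschitz function on $\mathbb R$. For $k\in[0,2-\nu]$, the differential equation with $\phi(0)=1$ is the Volterra equation
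$$z^\nu(\phi'+\phi)=\int_0^z\zeta^{\nu-1}\big[kF(\phi)-(2-\nu)\phi\big]\,d\zeta. \tag{11}$$
Its solution depends continuously on $k$ in $C^1_{\rm loc}$, and $\phi'(0)=-(2-k)/\nu$.

Let $\mathcal K$ be the set of $k$ for which $\phi'+\phi$ becomes positive before $\phi$ vanishes. It is relatively open. Since $\phi<F(\phi)<\frac32\phi$ on $(0,1)$, it contains $2-\nu$ and contains no $k\le\frac23(2-\nu)$. So $k_*=\inf\mathcal K$ lies in the stated interval, and $k_*\notin\mathcal K$.

Take $k=k_*$. While $\phi>0$ and $\phi'+\phi\le0$, the function $\phi$ decreases. The integrand of (11) then changes sign at most once, from negative to positive. So at a first zero of $\phi'+\phi$ with $\phi>0$, that function would cross zero, contrary to $k_*\notin\mathcal K$.

If $\phi$ had a first zero, its derivative there would be negative, by uniqueness for the differential equation. Then $\phi'+\phi<0$ on an interval containing this zero in its interior and starting at the origin. This would persist for nearby $k$, contrary to the definition of $k_*$. Hence $\phi_*>0$ and $e:=\eta_*-1>0$ everywhere, and $\phi_*\le\exp(-z)$.

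The right side of (11) now converges as $z\to\infty$. Its limit is zero, because $\int_z^{z+1}|\phi_*'+\phi_*|\le\phi_*(z)$. For $z\ge1$ it follows that
$$z^\nu e\,\phi_*\le C\int_z^\infty\zeta^{\nu-1}\phi_*\,d\zeta\le Cz^{\nu-1}\phi_*.$$
Thus $e=O(1/z)$.

**Monotonicity.** Put $p=-z\eta_*'$, and evaluate $h$ and $H$ at $\Phi_*$. Equation (4) and its derivative read
$$p+\nu(\eta_0-\eta_*)+z\eta_*e=k_*(h-1), \tag{12}$$
$$p'=(2\eta_*-1-\nu/z)\,p+\eta_*(k_*H-e). \tag{13}$$
By (12), $p$ is bounded. So $z^\nu\exp(z-2\Phi_*)\,p$ vanishes at $0$ and at $\infty$. By (13), its derivative has the sign of $k_*H-e$.

On a maximal interval where $p<0$, the function $k_*H-e$ is decreasing. The product above could then not fall below zero and return to zero. Hence $p\ge0$. Now (12) gives $p\le k_*(h-1)$. Since $\kappa=1-p/\eta_*\ge1-p$, the first bound of (10) follows from (9).

**The case $d=1$.** By (13), $(p-e)'=p'+p/z\ge\eta_*(p-e)$. As $p-e$ is bounded, this forces $p\le e$. Then (12) and (9) give
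$$2p\sqrt{z\eta_*}\le p(1+z\eta_*)\le k_*(h-1)\le\tfrac12k_*\sqrt{\eta_0z}.$$
Using $\eta_*\ge1+p$, we obtain $p^2(1+p)\le k_*^2(4-2k_*)/16\le4/27$. So $p\le\frac13$, and $\kappa\ge1/(1+p)\ge\frac34$. ∎

### A.4 Properties of Admissible Solutions

Fix $B$, and let $\mathcal X$ be the set of admissible solutions with this constant. It is invariant under shifts of $s$. By interior estimates, its elements are classical solutions, and $\mathcal X$ is compact under local uniform convergence with two spatial derivatives.

**Lemma A.3.** *Every $g\in\mathcal X$ is positive and radial. Write $g=k(s)^2e^{-\Phi(s,z)}$ with $z=|y|^2/4$, and put $\eta=\partial_z\Phi$. Then $\eta\ge1$ and $k\le2-\nu$. Moreover, $\eta\to1$ as $z\to\infty$, uniformly in $s$ and $g$.*

*Proof.* **Tails.** Let $O_T$ be the Ornstein–Uhlenbeck semigroup with generator $\Delta-\frac12y\cdot\nabla$. The function $\psi=e^{|y|^2/4}g$ evolves by this generator plus the bounded potential $2-\nu-kh$. Hence
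$$e^{-CT}O_T\psi(s-T)\le\psi(s)\le e^{CT}O_T\psi(s-T). \tag{14}$$
With $\rho=e^{-T/2}$, Mehler's formula gives
$$O_T\psi(s-T)(y)=\int\frac{g(s-T,y')}{(4\pi(1-\rho^2))^{\nu}}\exp\Big(\frac{2\rho\,y\cdot y'-\rho^2|y|^2-\rho^2|y'|^2}{4(1-\rho^2)}\Big)dy'.$$
Choose $\rho=1/(2+|y|)$. The exponential is at most $e^{|y'|}$, and it is at least $c$ when $|y'|\le1$. The integral of $g$ over the unit ball is at least $c$, by equicontinuity and $k\ge1/B$. So the displayed quantity is $\asymp1$, and
$$(2+|y|)^{-C}\le\psi(s,y)\le(2+|y|)^C. \tag{15}$$

For $\tau\le1$ and a standard Gaussian vector $G$,
$$|\nabla O_\tau\varphi(y)|\le C\tau^{-1/2}\,\mathbb E\Big[|G|\,\big|\varphi\big(e^{-\tau/2}y+\sqrt{2-2e^{-\tau}}\,G\big)\big|\Big].$$
Apply this in Duhamel's formula for $\psi$ over one unit of time, and split at $|G|^2=1+|y|$. By (14), the inner part contributes at most $C\sqrt{1+|y|}\,\psi(s,y)$. By (15), the outer part contributes at most $C\psi(s,y)$. Therefore
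$$|\nabla\log\psi|\le C\sqrt{1+|y|}. \tag{16}$$

**Symmetry.** Return to $U$ in (2). Let $\Omega$ be a half-space at positive distance from the origin, and let $x^*$ be the reflection of $x$ in $\partial\Omega$. The function $U(t,x)-U(t,x^*)$ vanishes on $\partial\Omega$. It is a subsolution of the heat equation wherever it is positive, since both terms share the same $U(t,0)$ and $F$ is increasing.

By (15), its positive part tends to zero uniformly on $\Omega$ as $t\to0$, and also as $|x|\to\infty$. So it is nonpositive on $\Omega$. Any two points with $|x|>|x^*|$ arise in this way. Hence $g$ is radial and nonincreasing in $|y|$. Now (16) gives $\eta-1=O(z^{-1/4})$ as $z\to\infty$.

**Positivity and regularity of $\eta$.** Let primes denote $\partial_z$. The function $J=-g'\ge0$ is continuous, and for $z>0$ it solves
$$\partial_sJ=zJ''+(1+\nu+z)J'+\big(3-\tfrac32\sqrt{k^2-g}\,\big)J.$$
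The operator $z\partial_z^2+(1+\nu)\partial_z$ is the radial Laplacian of $\mathbb R^{d+2}$. In that space the origin is a removable singularity, and the coefficients are Hölder continuous. So $J$ is a classical solution on $\mathbb R^{d+2}$, and $J>0$ by the strong maximum principle. Thus $\eta=J/g>0$, and $z=0$ counts as an interior point in all touching arguments below.

**The bounds.** Put $Q[\eta]=z\eta'+\nu\eta+z\eta-z\eta^2$. Equation (3) becomes
$$\partial_s\eta=Q[\eta]'+kH(\Phi)\,\eta,\qquad 2\,\partial_sk=k\big(2-k-\nu\eta(s,0)\big). \tag{17}$$
If the infimum of $\eta$ over all $g,s,z$ were below one, it would be attained, by compactness and the uniform limit at infinity. At that point (17) would give $0\ge\eta(1-\eta+kH)>0$. So $\eta\ge1$.

Finally, $k$ lies between the infimum and the supremum of $2-\nu\eta(\cdot,0)$. Otherwise (17) would send $k$ to $0$ or $\infty$ backward in time. In particular, $k\le2-\nu$. ∎

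### A.5 Proof of Theorem 3.1

Lemma A.2 provides an admissible solution. We show that every element of $\mathcal X$ equals it, so that $k_d=k_*$.

**Step 1: dilations.** For $a>0$, put $\eta^a(z)=a\eta_*(az)$. This is strictly increasing in $a$, since $\kappa>0$. Define $a(s,z)$ by $\eta(s,z)=\eta^{a(s,z)}(z)$. By Lemma A.3, $a\ge1/\eta_0$, and $a\to1$ uniformly as $z\to\infty$.

Let $\delta$ be the supremum of $|a-1|$ over all $g\in\mathcal X$, $s$ and $z$. Suppose that $\delta>0$. By compactness, it is attained. Put
$$a_+=1+\delta,\qquad a_-=\max\{1-\delta,\,1/\eta_0\},\qquad \ell=\log(a_+/a_-).$$
Integrating $\eta^{a_-}\le\eta\le\eta^{a_+}$ gives
$$\Phi_*(a_-z)\le\Phi(s,z)\le\Phi_*(a_+z). \tag{18}$$
The ratio $\ell/\delta$ is largest at $\delta=1-1/\eta_0$. Lemma A.2 gives $\eta_0\le2$ for $d=1$, and $\eta_0\le\frac43$ for $d=2,3$. As $2\log3<2.2$ and $4\log\frac53<2.05$,
$$\ell\le\Lambda\delta,\qquad \Lambda=2.2\ \ (d=1),\qquad\Lambda=2.05\ \ (d=2,3).$$

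**Step 2: the amplitude.** We claim that
$$|k-k_*|\le(k_*+\vartheta)\,\delta,\qquad\text{where }\vartheta=0,\ \ 2-2k_*,\ \ 0.85\ \text{ for }d=1,2,3. \tag{19}$$
We have $2-\nu\eta(s,0)=k_*-(2-k_*)(a(s,0)-1)$. By the last paragraph of Section A.4,
$$|k-k_*|\le(2-k_*)\,\delta. \tag{20}$$
This proves (19) for $d=2$, and also for $d=1$, where $k_*\ge1$.

For $d=3$ we use the total mass. Let $\phi=e^{-\Phi}$, $I=\int\phi\,dy$ and $\bar h=I^{-1}\int F(\phi)\,dy\ge1$. Integrating (3) shows that $Y=(k^2I)^{-1/2}$ satisfies
$$2\,\partial_sY=-(2-\nu)Y+\bar h\,I^{-1/2}.$$
Since $Y$ is bounded on $\mathbb R$, solving this equation shows that $(2-\nu)/k(s)$ is an average, over $s'<s$, of $\bar h(s')\sqrt{I(s)/I(s')}$. For the stationary profile, $(2-\nu)/k_*=\bar h_*$.

By (18), for every $r\in(0,1)$,
$$a_+^{-\nu}\le\frac{\mathrm{vol}\{\phi>r\}}{\mathrm{vol}\{\phi_*>r\}}\le a_-^{-\nu}.$$
Hence $|\log(I(s)/I(s'))|\le\nu\ell$.

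Also, $\bar h$ is the mean of $F'(r)\in[0,\frac32]$ under the probability density proportional to $\mathrm{vol}\{\phi>r\}$. Interpolate geometrically between this density and the stationary one. The derivative of the mean is the covariance of $F'$ with the log-ratio of the densities. A covariance is at most a quarter of the product of the two oscillations. Thus
$$|\log(\bar h/\bar h_*)|\le|\bar h-\bar h_*|\le\tfrac38\nu\ell.$$
Altogether $|\log(k/k_*)|\le\frac78\nu\ell\le2.7\,\delta$. Since $k,k_*\le\frac12$,
$$|k-k_*|\le\tfrac12(k+k_*)\,|\log(k/k_*)|\le1.35\,(\tfrac12+k_*)\,\delta\le(k_*+0.85)\,\delta .$$

**Step 3: the touching point.** Take a point where $a=1\pm\delta$, and put $\zeta=az$, $H_*=H(\Phi_*(\zeta))$ and $H=H(\Phi(s,z))$. Direct substitution gives
$$Q[\eta^a](z)=a\,Q[\eta_*](\zeta)+(1-a)\,\zeta\eta_*(\zeta).$$
Since $\eta_*$ is stationary for (17), it follows that $Q[\eta^a]'=\eta^a\,[(1-a)\kappa(\zeta)-ak_*H_*]$.

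At our point, $\eta-\eta^a$ has a maximum in space and time if $a=1+\delta$, and a minimum if $a=1-\delta$. Its value there is zero. So (17) gives
$$\delta\,\kappa(\zeta)\le\pm(kH-ak_*H_*).$$
Let $\underline H=\min\{H,H_*\}$. By (19), $\pm(k-ak_*)\le\vartheta\delta$. Also $k\le2-\nu$, and $ak_*\le2-\nu$ when $a<1$. In both cases, therefore,
$$\pm(kH-ak_*H_*)\le\vartheta\delta\,\underline H+(2-\nu)\,|H-H_*|.$$
By (18) and the concavity of $\Phi_*$, the numbers $\Phi(s,z)$ and $\Phi_*(\zeta)$ are within a factor $e^\ell$ of each other. Integrating (9) gives $|H-H_*|\le\mu(\underline H)\,\ell$. We conclude that
$$\kappa(\zeta)-\vartheta\underline H\le(2-\nu)\,\Lambda\,\mu(\underline H). \tag{21}$$

**Step 4: the contradiction.** For $d=1$, the left side of (21) is at least $\frac34$. The right side is at most $\frac32\cdot2.2\cdot\frac29=\frac{11}{15}<\frac34$.

For $d=2,3$, (10) bounds the left side below by $1-\frac12k_*(1-\underline H)-\vartheta\underline H$, which is affine in $\underline H$. The right side is affine on $[0,\frac59]$ and on $[\frac59,1]$. It suffices to compare them at three points, using $k_*\in[\frac23,1]$ for $d=2$ and $k_*\le\frac12$ for $d=3$:

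| | $\underline H=0$ | $\underline H=\frac59$ | $\underline H=1$ |
|---|---|---|---|
| $d=2$: left side is at least | $0.5$ | $0.48$ | $0.33$ |
| $d=2$: right side is at most | $0.46$ | $0.46$ | $0$ |
| $d=3$: left side is at least | $0.75$ | $0.41$ | $0.15$ |
| $d=3$: right side is at most | $0.23$ | $0.23$ | $0$ |

So (21) fails in every dimension, and $\delta=0$. Thus $\eta=\eta_*$, and $k=k_*$ by (20). ∎

### A.6 Proof of Theorem 3.2

Put $U_t=8R_t/(9\pi^2q_\infty)$. By the expansion of $\omega$, uniformly in $x$ as $t\to\infty$,
$$v_tU_t=(1+o(1))\,U_t(0)^{3/2}F(\phi_t),\qquad \theta_t/\pi=(1+o(1))\,\tfrac32\sqrt{U_t(0)(1-\phi_t)}. \tag{22}$$
Define $U^{(n)}(t,x)=n^2U_{\lfloor nt\rfloor}(\sqrt n\,x)$, rounding to the nearest grid point. By (7), these functions are uniformly bounded when $t$ stays away from zero.

They are also asymptotically equicontinuous. Indeed, for $t/s\in[1+\epsilon,1+3\epsilon]$, (6) gives $U_t=P^{t-s}U_s+O(\epsilon s^{-2})$. For fixed $\epsilon$, the first term is asymptotically equicontinuous after rescaling, by the local limit theorem. So every subsequence of $U^{(n)}$ has a further subsequence that converges locally uniformly on $(0,\infty)\times\mathbb R^d$ to a continuous function.

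By (22) and the central limit theorem, the identity
$$U_t=P^{t-s}U_s-\sum_{j=s}^{t-1}P^{t-j}(v_jU_j)$$
passes to Duhamel's formula for (2). By (7), the corresponding $g$ is admissible. Theorem 3.1 identifies the limit, so
$$t^2U_t(0)\to k_d^2,\qquad \sup_x\big|\phi_t(x)-\phi_*(|x|^2/4t)\big|\to0 .$$
The convergence is uniform because of the tail bound in (7). With (22), this proves the statement about angles.

It also gives $u_t\sim9\pi^2k_d^2/(8t^2)$. By (1), $b_{t+1}-b_t\sim q_\infty k_du_t/t$. Since $b_t\to q_\infty$, summation gives $q_\infty-b_t\sim q_\infty k_du_t/2$. Finally,
$$q_t-q_\infty=q_tu_t-(q_\infty-b_t)\sim q_\infty u_t\,(1-k_d/2).\qquad∎$$

### A.7 Proof of Theorem 3.3

**The exponent.** Let $Y_s$ be the Ornstein–Uhlenbeck process with generator $\Delta-\frac12y\cdot\nabla$, and put $D_T=\exp(-\int_0^TV(Y_s)\,ds)$. For $T\ge1$,
$$\sup_y\mathbb E_yD_T\le Ce^{-\beta_dT},\qquad \inf_{|y|\le1}\mathbb E_y\big[D_T;\,|Y_T|<1\big]\ge ce^{-\beta_dT}. \tag{23}$$
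For the first bound, the supremum is attained at $y=0$, by monotone coupling of $|Y_s|$ and the radial monotonicity of $V$. From there, the law of $Y_1$ has bounded density with respect to the invariant Gaussian measure. The bound then follows from (5) and the spectral theorem.

For the second, that density is bounded below on the unit ball for all starting points $|y|\le1$. The indicator of the ball has positive inner product with the principal eigenfunction, and the spectral theorem applies again.

Fix $T$ with $e^T$ an integer. Consider the layers from $n$ to $e^Tn$, with the walk starting at $x$. By Theorem 3.2 and Donsker's theorem, the expected product of the factors $1-\theta_t/\pi$ over this block is $\mathbb E_{x/\sqrt n}D_T+o(1)$. This is uniform in $x$, because $V$ is bounded and uniformly continuous. The version restricted to ending in the rescaled unit ball holds uniformly for $|x|\le\sqrt n$.

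So for $n\ge n_0(T)$, each block satisfies (23) with constants $2C$ and $c/2$. Cut the layers from $\max\{l,n_0\}$ to $L$ into such blocks. The layers before $n_0$ and the last incomplete block change the product by a factor depending only on $T$. For the lower bound, we require the walk to stay at the origin until layer $n_0$. The Markov property now gives
$$\Big|\log\Gamma_{l,L}+\beta_d\log\frac{L+1}{l+1}\Big|\le\frac CT\log\frac{L+1}{l+1}+C_T .$$
Choose $T>C/\epsilon$.

**The bounds on $\beta_d$.** Conjugating (5) by $e^{|y|^2/8}$ shows that $E=\beta_d+d/4$ is the lowest eigenvalue of
$$\mathcal H=-\Delta+|y|^2/16+V\quad\text{on }L^2(\mathbb R^d).$$
Let $g_*$ be the stationary solution. Since $V=k_d(h-H)$, equation (3) gives
$$\mathcal H\big(e^{|y|^2/8}g_*\big)=\big(2-d/4-k_dH\big)\,e^{|y|^2/8}g_* .$$
As $H>0$, the Rayleigh quotient gives $\beta_d<2-d/2$.

Differentiating (3) shows that $e^{|y|^2/8}\partial_1g_*$ is an eigenfunction of $\mathcal H$ with eigenvalue $(10-d)/4$. It is odd in $y_1$ and has one sign on $\{y_1>0\}$. So this is the lowest eigenvalue among functions odd in $y_1$.

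Let $\Psi$ be the normalized ground state, which is radial. Following Payne, Pólya and Weinberger (1956), we use $y_1\Psi$ as a test function. With Heisenberg's inequality, this gives
$$\frac{10-d}4-E\le\Big(\int y_1^2\Psi^2\Big)^{-1}\le\frac4d\int|\nabla\Psi|^2 .$$
The function $1-\phi_*$ is concave in $z$, since its derivative $\eta_*\phi_*$ decreases. Hence $y\cdot\nabla V\le V$. The virial identity then gives
$$\int|\nabla\Psi|^2=\int\Big(\frac{|y|^2}{16}+\frac12y\cdot\nabla V\Big)\Psi^2\le E-\int|\nabla\Psi|^2 .$$
Therefore $(1+2/d)E\ge(10-d)/4$, which is $\beta_d\ge\frac{d(4-d)}{2(d+2)}$. ∎

### A.8 Proof of Theorem 4.1

By Lemma 2.1, the weight variances cancel in the product
$$\mathcal I_{\rm for}\,\mathcal I_{\rm back}\ge\frac{\mathrm{For}_L}{\mathrm{For}_0}\cdot\frac{\mathrm{Back}_L}{\mathrm{Back}_0}=\frac{q_L}{\Gamma_{0,L}}=L^{\beta_d+o(1)}.$$
If $\chi_l=1+\lambda\beta_d/l$, then $\chi_1\cdots\chi_l\asymp(l+1)^{\lambda\beta_d}$. Since $q_l\asymp1$, we get $\mathrm{For}_l\asymp(l+1)^{\lambda\beta_d}$. By Theorem 3.3, for every $\epsilon>0$, $\mathrm{Back}_l$ lies between constant multiples of $\big(\frac{l+1}{L+1}\big)^{(1-\lambda)\beta_d\pm\epsilon}$. Both claims about the spreads follow. ∎
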